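\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\U}{\mathcal U}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Short proofs of the memory laws\\ for window counts and generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine with finitely many states has to forget as it reads. Feng and Meng
determined how much it must keep in two tasks. Maintaining the count of the
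last $n$ bits of a delayed-copy source to mean-square error $E^2$ takes order
$n/(1+E^2)+\log n$ bits. Generating $T$ symbols of a nondegenerate two-state
hidden Markov source to total error $\varepsilon$ takes order
$\log(T/\varepsilon)$ bits. We give short proofs of both theorems at full
strength, citing nothing beyond Pinsker's inequality and the basic properties
of entropy. The $\log n$ term was previously imported from a streaming lower
bound of Braverman, Garg and Woodruff. Here it follows from one inequality whose
two sides telescope. The lemma behind that inequality also gives the term
$n/(1+E^2)$, and a code with one bit per block attains the sum. For generation,
a pigeonhole argument on finite words replaces the stationary predictor and its
small-ball estimate.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

A recursive machine sees each symbol once and passes only its state to the next
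step. Each update may discard a little information, and a memory lower bound
has to show that these small losses add up. This paper looks for the shortest
way to do the addition in two problems studied by Feng and Meng~\cite{fm}.

Counting fair bits shows why the addition matters. Someone who sees all $n$ bits
can describe their sum to a tenth of its standard deviation with a bounded
number of labels. Inspecting the final state alone therefore cannot show that
the memory must grow. The proof has to use the intermediate states as well. In
generation the losses are easier to add, because relative entropy has a chain
rule, and the work lies in showing that each single step loses enough.

\subsection{Main results}

We reprove the two laws displayed as (1.1) and (1.2) in~\cite{fm}. The two
proofs can be read independently.

The main memory theorem of that paper, \cite[Theorem~5.1]{fm}, concerns a stream
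in which every bit is a noisy copy of the bit $n$ places back. For fixed
$c<1/4$, keeping the window count to mean-square error $E^2\le cn$ takes
\begin{equation}\label{eq:intro-window}
\Theta_c\Bigl(\frac{n}{1+E^2}+\log_2n\Bigr)
\end{equation}
bits (Theorem~\ref{thm:window}). We derive both terms of the lower bound from
one fact: explaining a fixed fraction of the variance of a block sum costs a
fixed amount of information (Lemma~\ref{lem:pinsker}). Applied to about
$n/(1+E^2)$ blocks of equal length, it gives the first term. Applied to about
$\log n$ blocks of geometrically growing length, it gives the second. The
matching estimator stores two counters and one sign per block. All constants
are explicit.

The classification \cite[Theorem~4.1]{fm} concerns generators whose state is a
function of the symbols seen or emitted. For a nondegenerate positive hidden
Markov model with two states, total error $\varepsilon$ over $T$ symbols takes
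\begin{equation}\label{eq:intro-gen}
\Theta\Bigl(\log\frac T\varepsilon\Bigr)
\end{equation}
bits (Theorem~\ref{thm:gen}). Against a generator with $K$ states we exhibit at
least $2K$ words of length $O(\log K)$ that call for well-separated predictions.
Half of them must be predicted badly, and they are too short to be very rare.

\subsection{Relation to previous work}

Both theorems are due to Feng and Meng, and we keep several of their steps. For
windows, we keep the decoder that reads the expiring block counts from later
outputs \cite[Appendix~B.1]{fm}. For generation, we keep the combination of the
chain rule with Pinsker's inequality, the rounded filter, and the two constant
words with disjoint filter images \cite[Appendices~A.3, A.4 and~A.6]{fm}. They
also separate the images of longer words, for a symmetric subfamily, on the way
to a small-ball bound \cite[Appendix~D.2]{fm}. Contraction of the filter in log
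odds is the two-state case of Hilbert-metric stability~\cite{lgo}, and we verify
it directly.

The $\Omega(\log n)$ bound for estimating a sum of fair bits is a theorem of
Braverman, Garg and Woodruff~\cite{bgw}, extended to several passes
in~\cite{bglwwz}. The idea of measuring what a state knows about the input
conditionally on an earlier state, and of trading this information against
explained variance across many scales, belongs to that work. Braverman and
Zamir~\cite{bz} sum information over scales in a similar way for frequency
moments. Our contribution to this step is the short derivation through
\eqref{eq:three-times}, which needs no information cost. Diddapur and
Sawettamalya~\cite{ds} recently gave a simple reduction for the related majority
problem, but it yields only $\Omega(\log\log n)$ bits. Lemma~\ref{lem:pinsker}
is standard. Its proof is the entropy proof of Chang's inequality by
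Impagliazzo, Moore and Russell~\cite{imr}.

Our window estimator is a form of delta modulation~\cite{gersho}, analyzed by an
exponential drift bound in the manner of Hajek~\cite{hajek}. Ben Basat et
al.~\cite{bb} already store one bit per block and carry the remainder forward.
They obtain a worst-case error of the order of the block length. In mean square
the correction can be as small as the square root of the block length.

Section~\ref{sec:model} fixes the model and states the entropy lemma.
Section~\ref{sec:window} treats window counts and Section~\ref{sec:gen} treats
generation. Section~\ref{sec:discussion} compares the arguments with the
original ones. Complete proofs are in Appendices~\ref{app:window}
and~\ref{app:gen}.

\section{Machines, variance, and information}\label{sec:model}

\subsection{States and memory}

A \emph{$K$-state recursion} reading symbols $X_1,X_2,\ldots$ has a fixed initial
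state $Z_0$ in a set of size $K$ and deterministic updates
\[
Z_{t+1}=F_t(Z_t,X_{t+1}).
\]
Its memory is $\lceil\log_2K\rceil$ bits. As in~\cite{fm}, the clock is free, so
updates and outputs may depend on $t$. The machine is \emph{time-homogeneous} if
they do not. We write $X_{s:t}$ for $(X_s,\ldots,X_t)$. Entropy $H$, mutual
information $I$ and relative entropy $\KL$ use natural logarithms, so Pinsker's
inequality reads $\KL(p\Vert q)\ge2\TV(p,q)^2$, where
$\TV(p,q)=\frac12\sum_y|p(y)-q(y)|$.

\subsection{The price of explained variance}

The best estimate of $U$ from $Z$ has mean-square error
$\E\Var(U\mid Z)=\Var U-\Var(\E[U\mid Z])$. The last term is the variance that
$Z$ explains. For sums of independent bits it has to be paid for in information.

\begin{lemma}[Explained variance of block sums]\label{lem:pinsker}
Let $X=(X_1,\ldots,X_N)$ have independent $\{0,1\}$-valued coordinates with
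arbitrary means, and let $Z$ take finitely many values. If $U_1,\ldots,U_m$ are
the sums of $X$ over disjoint sets of at most $L$ coordinates each, then
\[
\sum_{j=1}^m\Var(\E[U_j\mid Z])\le\frac L2\,I(X;Z).
\]
\end{lemma}

\section{The memory cost of a moving count}\label{sec:window}

\subsection{The source and the memory law}

Fix $n\ge1$ and $0<\delta\le1/2$. The bits $X_1,\ldots,X_n$ are independent and
fair, and $X_{t+n}$ is obtained from $X_t$ by an independent flip of probability
$(1-\delta)/2$. Different residue classes modulo $n$ are independent and each
bit is fair, so any $n$ consecutive bits are independent and fair. The target is
\[
S_t=X_{t-n+1}+\cdots+X_t,\qquad t\ge n.
\]
A recursion with outputs $\widehat S_t=G_t(Z_t)$ has \emph{tolerance} $E\ge0$ if
$\E(\widehat S_t-S_t)^2\le E^2$ for every $t\ge n$. Let $b(n,\delta,E)$ be the
least memory of such a recursion. This is the quantity
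$b_*(n,\delta,\varepsilon)$ of~\cite{fm}, where the tolerance is expressed on
the scale $\varepsilon=E\log\frac{1+\delta}{1-\delta}$.

\begin{theorem}[{Window memory; \cite[Theorem~5.1]{fm}}]\label{thm:window}
Let $0<c<1/4$, and put $\eta=1/4-c$ and $R=\lceil2/\eta\rceil$. For all $n\ge R$,
$0<\delta\le1/2$ and $E^2\le cn$,
\[
\frac1{256+8\eta^{-1}\log R}\Bigl(\frac n{1+E^2}+\log_2n\Bigr)
\le b(n,\delta,E)\le18\Bigl(\frac n{1+E^2}+\log_2n\Bigr).
\]
\end{theorem}

The theorem follows from the next three propositions.

\subsection{Two lower bounds from one lemma}

\begin{proposition}[Expiring blocks]\label{prop:expire}
Every $K$-state recursion with tolerance $E$ satisfies
\[
\frac n{1+E^2}\le64\,(1+4\log K).
\]
\end{proposition}

Differences of later outputs reveal the block counts of the first window to
mean-square error $4E^2$. For blocks of length about $64E^2$, the state $Z_n$
therefore explains most of the variance of every block, and
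Lemma~\ref{lem:pinsker} charges it for each one.

\begin{proposition}[Forming the first count]\label{prop:first}
Let $R\ge2$ and $J\ge1$ be integers with $R^J\le n$. Every $K$-state recursion
reading $n$ independent fair bits satisfies
\[
\frac{\Var(\E[S_n\mid Z_n])}n\le\frac1R+\frac{2\log K}J.
\]
\end{proposition}

Let $v_t$ be the variance of $X_1+\cdots+X_t$ explained by $Z_t$. For any three
times $s<r<t$, Lemma~\ref{lem:pinsker} gives
\begin{equation}\label{eq:three-times}
\frac{v_t-v_s}{t-s}\le H(Z_t\mid Z_s)-H(Z_t\mid Z_r)+\frac{t-r}{2(t-s)}.
\end{equation}
Take the lags $t-s$ and $t-r$ to be consecutive powers of $R$. The left side
telescopes when summed over $t$. The entropies telescope when summed over the
powers, to at most $\log K$.

\subsection{An estimator with one bit per block}

\begin{proposition}[Sign coding]\label{prop:upper}
For every integer $d\ge1$, some recursion with at most
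$2n/d^2+2\lceil\log_2(n+1)\rceil$ bits has
$\E(\widehat S_t-S_t)^2\le2d^2$ for every $t\ge n$.
\end{proposition}

Cut time into epochs of length $n$ and count each epoch exactly. The only unknown
part of $S_t$ is then the expired prefix of the previous epoch. To remember the
prefixes, follow the centered partial sums with a tracker that takes one step of
size $d$ toward them every $d^2$ bits, and store the directions of its steps.
The code has the same length on every input, so it cannot overflow.

\section{The memory cost of generation}\label{sec:gen}

\subsection{Loss criteria and the two-state law}

Let $(M_t)_{t\ge1}$ be a stationary Markov chain on $\{0,1\}$ that moves to state
$1$ with probability $\alpha\in(0,1)$ from state $0$ and $\gamma\in(0,1)$ from
state $1$. Given the chain, the symbols $Y_t$ are independent with laws
$g_{M_t}$, where $g_0,g_1$ are strictly positive distributions on a finite
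alphabet.

A \emph{generator} is a recursion together with next-symbol laws $q_{t,z}$. After
reading $Y_{1:t}$, it continues by sampling from its current law and updating on
the sample. Let $\mathsf Q_t$ be the law of the next $T$ symbols that it
produces, and let $\mathsf P_t$ be the law of $Y_{t+1:t+T}$ given $Y_{1:t}$.
Define $K_{\mathrm{gen}}$, $K_{\mathrm{KL}}$ and $K_{\mathrm{init}}$, functions of
$(T,\varepsilon)$, as the least numbers of states that achieve, respectively,
\begin{align}
|\log(\mathsf Q_t(w)/\mathsf P_t(w))|&\le\varepsilon
&&\text{for all $t\ge0$, all histories and all words with $|w|\le T$},
\label{eq:crit-gen}\\
\E\,\KL(\mathsf P_t\Vert\mathsf Q_t)&\le\varepsilon
&&\text{for all $t\ge0$},\label{eq:crit-kl}\\
|\log(\mathsf Q_0(w)/\mathsf P_0(w))|&\le\varepsilon
&&\text{for all words with $|w|=T$}.\label{eq:crit-init}
\end{align}
The first criterion implies the other two, so
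$K_{\mathrm{KL}},K_{\mathrm{init}}\le K_{\mathrm{gen}}$.

\begin{theorem}[{Generation memory; \cite[Theorem~4.1]{fm}}]\label{thm:gen}
\leavevmode
\begin{enumerate}
\item If $\alpha=\gamma$ or $g_0=g_1$, the symbols are i.i.d.\ and a one-state
generator is exact.
\item Otherwise there are $c,C,\tau>0$, depending only on the model, such that
for all $T\ge1$ and $\varepsilon>0$, with $x=T/\varepsilon$,
\[
cx^{1/\tau}\le K_{\mathrm{gen}}\le C(1+x),\qquad
cx^{1/\tau}\le K_{\mathrm{KL}}\le C(1+\sqrt x).
\]
Both memories are therefore $\Theta(\log x)$ bits as $x\to\infty$. For fixed
$\varepsilon$, also $\lceil\log_2K_{\mathrm{init}}\rceil=\Theta(\log T)$ as
$T\to\infty$.
\end{enumerate}
The lower bounds hold with a free clock, and time-homogeneous generators attain
the upper bounds.
\end{theorem}

The exponent $1/\tau$ is defined in \eqref{eq:tau}. It is at least the exponent
$d_*/2$ obtained in~\cite{fm} (Appendix~\ref{app:exponent}).

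\subsection{The loss at a single step}

Write
\[
e_j=\E\,\KL\bigl(\mathcal L(Y_{j+1}\mid Y_{1:j})\,\Vert\,q_{j,Z_j}\bigr).
\]
Since the state is a function of the preceding symbols, the chain rule for
relative entropy gives
\begin{equation}\label{eq:chain}
\E\,\KL(\mathsf P_t\Vert\mathsf Q_t)=e_t+\cdots+e_{t+T-1}.
\end{equation}

\begin{proposition}[One-step loss]\label{prop:step}
In case (ii) there are $c_0,\tau>0$ and an integer $k\ge1$, depending only on the
model, such that every $K$-state generator satisfies
\[
e_j\ge c_0K^{-\tau}\qquad\text{for all }j\ge k\lceil\log_2(2K)\rceil.
\]
\end{proposition}

The bound holds at each finite time after a logarithmic delay. It therefore
covers repeated forecasts and the single initial forecast together, and no limit
has to be taken.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} lists the steps that have been replaced. The largest
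change is in the first row, where a cited theorem becomes a half-page argument.
The change in the fourth row is one of direction. A small-ball estimate bounds
the predictor mass of every short interval from above, which requires control of
all histories. We bound the mass of a few chosen intervals from below, and
positivity of the emissions gives that at once.

\begin{table}[ht]
\caption{Ingredients of the two sets of proofs.}\label{tab:compare}
\smallskip\centering\small
\begin{tabular}{@{}p{.21\textwidth}p{.45\textwidth}p{.27\textwidth}@{}}
\toprule
Step & In \cite{fm} & Here\\
\midrule
Term $\log n$ & Streaming theorem of \cite{bgw}
 & Lemma~\ref{lem:pinsker}, telescoping\\[3pt]
Term $n/(1+E^2)$ & Dithering, Gaussian entropy bound, Fourier bound on atoms
 & Lemma~\ref{lem:pinsker}\\[3pt]
Window estimator & Prefix-coded queue, overflow and recovery, bounded differences
 & One sign per block, one drift inequality\\[3pt]
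Generation converse & Infinite-past predictor, martingale limit, tree pruning,
 small-ball bound & Pigeonhole on words\\[3pt]
Initial forecast & Coupling with the stationary filter
 & The same one-step bound\\
\bottomrule
\end{tabular}
\end{table}

Some of the bypassed results say more than the two theorems need. We do not
recover the small-ball estimate of~\cite{fm}, or the information-cost bound
of~\cite{bgw} on which the direct-sum applications of that paper rest. Nor does
our argument determine the power of $T/\varepsilon$ in $K_{\mathrm{KL}}$, which
it places between $1/\tau$ and $1/2$.

\section{Conclusion}

Each lower bound in \eqref{eq:intro-window} and \eqref{eq:intro-gen} is a sum of
applications of Pinsker's inequality. The sum runs over blocks for the expiring
bits, over scales for the first count, and over time steps for generation. Each
upper bound comes from a tracker whose error contracts faster than new error
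arrives.

\appendix

\section{Proofs for window counts}\label{app:window}

\subsection{Explained variance}

\begin{proof}[Proof of Lemma~\ref{lem:pinsker}]
Pinsker's inequality, applied to the conditional and unconditional laws of $X_i$
and averaged over $Z$, gives $2\Var(\E[X_i\mid Z])\le I(X_i;Z)$. By independence
and subadditivity of entropy,
\[
\sum_iI(X_i;Z)=H(X)-\sum_iH(X_i\mid Z)\le I(X;Z).
\]
Finally, by Cauchy--Schwarz, the variance of a sum of at most $L$ terms
$\E[X_i\mid Z]$ is at most $L$ times the sum of their variances.
\end{proof}

\subsection{Blocks of equal length}

\begin{proof}[Proof of Proposition~\ref{prop:expire}]
Put $L=\lfloor64E^2\rfloor+1$, $m=\lfloor n/L\rfloor$ and $X'=X_{n+1:2n}$. For
$1\le j\le m$, let $U_j$ and $U_j'$ be the sums of the $j$th blocks of $L$ bits
in $X_{1:n}$ and $X'$. Then
\[
U_j=U_j'-S_{n+jL}+S_{n+(j-1)L}.
\]
Replacing the two window counts by their estimates gives a function of $(Z_n,X')$
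within $2E$ of $U_j$ in root mean square. Hence
$\E\Var(U_j\mid Z_n,X')\le4E^2\le L/16$.

Given $X'$, the bits $X_1,\ldots,X_n$ are independent with variance
$(1-\delta^2)/4\ge3/16$, so $\Var(U_j\mid X')\ge3L/16$. Apply
Lemma~\ref{lem:pinsker} to $Z_n$ conditionally on $X'$, bound the information by
$\log K$, and average over $X'$:
\[
m\Bigl(\frac{3L}{16}-\frac L{16}\Bigr)\le\frac L2\log K.
\]
Thus $n/L\le1+m\le1+4\log K$. The claim follows because $L\le64(1+E^2)$.
\end{proof}

\subsection{Blocks of growing length}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Only the first $n$ bits matter. Within this proof, set $X_t=0$ for all integers
$t\notin[1,n]$, and let the machine stand still at those times, so that $Z_t=Z_0$
for $t\le0$ and $Z_t=Z_n$ for $t\ge n$. The bits are independent, and for all
$s<t$ the state $Z_t$ is a function of $(Z_s,X_{s+1:t})$. Put
\[
C_t=\sum_{i\le t}X_i,\qquad v_t=\Var(\E[C_t\mid Z_t]).
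\]
Then $v_t=0$ for $t\le0$, and $v_t=v_n=\Var(\E[S_n\mid Z_n])$ for $t\ge n$.

\smallskip\noindent\emph{The inequality for three times.}
Fix $s<r<t$. Given $Z_s$, the sum $C_s$ is independent of the later bits, and
hence of $Z_t$. Therefore
\[
\E[C_t\mid Z_s,Z_t]=\E[C_s\mid Z_s]+\E[C_t-C_s\mid Z_s,Z_t].
\]
The left side has variance at least $v_t$. The two terms on the right are
uncorrelated, because the second has constant mean given $Z_s$. Splitting the
increment at $r$ gives
\[
v_t-v_s\le\Var(\E[C_t-C_s\mid Z_s,Z_t])
\le2\Var(\E[C_r-C_s\mid Z_s,Z_t])+2\Var(C_t-C_r).
\]
The last term is at most $(t-r)/2$. Conditioning on $Z_s$ does not change the law
of $X_{s+1:r}$, so Lemma~\ref{lem:pinsker}, applied given $Z_s$ to this one
block, yields
\begin{align*}
2\Var(\E[C_r-C_s\mid Z_s,Z_t])&\le(t-s)\,I(X_{s+1:r};Z_t\mid Z_s)\\
&=(t-s)\bigl\{H(Z_t\mid Z_s)-H(Z_t\mid Z_r)\bigr\}.
\end{align*}
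The equality holds because $(Z_s,X_{s+1:r})$ determines $Z_r$ and is independent
of $X_{r+1:t}$, so that $H(Z_t\mid Z_s,X_{s+1:r})=H(Z_t\mid Z_r)$. This proves
\eqref{eq:three-times}.

\smallskip\noindent\emph{Summation.}
With $s=t-R^j$ and $r=t-R^{j-1}$, inequality \eqref{eq:three-times} reads
\[
\frac{v_t-v_{t-R^j}}{R^j}
\le H(Z_t\mid Z_{t-R^j})-H(Z_t\mid Z_{t-R^{j-1}})+\frac1{2R}.
\]
Sum over $1\le t\le2n$ and $1\le j\le J$. For each $j$, the left side sums over
$t$ to exactly $v_n$, since $R^j\le n$. For each $t$, the entropy differences sum
over $j$ to at most $\log K$. Hence $Jv_n\le2n\log K+nJ/R$.
\end{proof}

\subsection{The sign code}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{One epoch.}
For $n$ independent fair bits $x_1,\ldots,x_n$, let
$W_u=\sum_{i\le u}(2x_i-1)$. Define the tracker by $\widehat W_0=0$ and
\[
\widehat W_u=
\begin{cases}
\widehat W_{u-1}+d\,\operatorname{sgn}(W_u-\widehat W_{u-1})
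 &\text{if $d^2$ divides $u$},\\
\widehat W_{u-1}&\text{otherwise},
\end{cases}
\]
with $\operatorname{sgn}0=1$. The \emph{record} at time $u$ consists of the count
$x_1+\cdots+x_u$ and the signs used so far. It fits in
$\lceil\log_2(n+1)\rceil+\lfloor n/d^2\rfloor$ bits. Together with the clock it
determines $W_u$ and $\widehat W_0,\ldots,\widehat W_u$, so it can be updated
recursively.

Let $\phi_u=\E\cosh((W_u-\widehat W_u)/d)$. Each fresh bit multiplies this
expectation by $\cosh(1/d)\le e^{1/(2d^2)}$, so up to $d^2$ bits multiply it by
at most $e^{1/2}$. A step of the tracker replaces $\cosh z$ by
\[
\cosh(|z|-1)=e^{-1}\cosh z+e^{-|z|}\sinh1\le e^{-1}\cosh z+\sinh1.
\]
Thus $\phi_{(i+1)d^2}\le e^{-1/2}\phi_{id^2}+\sinh1$. Since $\phi_0=1$ and
$3e^{-1/2}+\sinh1<1.82+1.18=3$, induction gives $\phi_{id^2}\le3$, and then
$\phi_u\le3e^{1/2}<5$ for all $u\le n$. From $z^2\le2(\cosh z-1)$ we obtain
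$\E(W_u-\widehat W_u)^2\le8d^2$. The final record therefore supplies, for every
$u$, the estimate $(u+\widehat W_u)/2$ of $x_1+\cdots+x_u$, with mean-square
error at most $2d^2$.

\smallskip\noindent\emph{The moving window.}
Cut the stream into epochs of $n$ bits, each of which consists of independent
fair bits. The state holds the running record of the current epoch and the final
record of the previous one. When an epoch ends, its record overwrites the older
one and a new record starts. At time $t=in+u$, with $i\ge1$ and $0\le u<n$,
\[
S_t=\sum_{j=(i-1)n+1}^{in}X_j+\sum_{j=in+1}^{in+u}X_j
-\sum_{j=(i-1)n+1}^{(i-1)n+u}X_j.
\]
The first two sums are stored exactly. The older record estimates the third with
mean-square error at most $2d^2$.
\end{proof}

\subsection{Proof of the window theorem}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Consider a recursion with tolerance $E$ and memory $b=\lceil\log_2K\rceil$. Since
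$\Var S_n=n/4$ and $E^2\le cn$, we have $\Var(\E[S_n\mid Z_n])\ge\eta n$. Apply
Proposition~\ref{prop:first} with $J=\lfloor\log_Rn\rfloor\ge\frac12\log_Rn$. As
$1/R\le\eta/2$, it gives $\log K\ge\eta J/4$, and so
\[
\log_2n\le8\eta^{-1}(\log R)\,b.
\]
In particular $b\ge1$, and Proposition~\ref{prop:expire} gives
$n/(1+E^2)\le64(1+4b\log2)\le256b$. Adding the two inequalities proves the lower
bound.

If $E^2<2$, store the window itself in $n\le3n/(1+E^2)$ bits. Otherwise use
Proposition~\ref{prop:upper} with $d=\lfloor E/\sqrt2\rfloor\ge1$. Then
$2d^2\le E^2$ and $1+E^2\le9d^2$, so the memory is at most
$18n/(1+E^2)+4\log_2n$.
\end{proof}

\section{Proofs for two-state generation}\label{app:gen}

\subsection{The scalar filter}

Let $u_t=\Pp(M_{t+1}=1\mid Y_{1:t})$, and let $\U\subset(0,1)$ be the closed
interval with endpoints $\alpha$ and $\gamma$. By Bayes' rule, the next symbol
has conditional law $p_{u_t}$ and $u_{t+1}=f_{Y_{t+1}}(u_t)$, where
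\[
p_u=(1-u)g_0+ug_1,\qquad
f_y(u)=\alpha+(\gamma-\alpha)\frac{ug_1(y)}{p_u(y)}.
\]
Each $f_y$ maps $\U$ into itself, and $u_0=(1-u_0)\alpha+u_0\gamma\in\U$ by
stationarity. Put $\rho(u,v)=|\log\frac u{1-u}-\log\frac v{1-v}|$.

\begin{lemma}[Contraction and separation]\label{lem:filter}
Suppose $\alpha\ne\gamma$ and $g_0\ne g_1$. There are $\kappa,\lambda\in(0,1)$
such that, for all $u,v\in\U$ and all symbols $y$,
\[
\rho(f_y(u),f_y(v))\le\kappa\rho(u,v),\quad
\Bigl|\log\frac{p_u(y)}{p_v(y)}\Bigr|\le\rho(u,v),\quad
|f_y(u)-f_y(v)|\ge\lambda|u-v|.
\]
There are also symbols $a_0,a_1$ and an integer $k\ge1$ such that the iterated
images $f_{a_0}^k(\U)$ and $f_{a_1}^k(\U)$ are at Euclidean distance $\psi>0$.
\end{lemma}

\begin{proof}
As functions of the odds $s=u/(1-u)$, both $p_u(y)$ and the odds of $f_y(u)$ have
the form $(A+Bs)/(C+Ds)$ with positive coefficients. The derivative of the
logarithm of such a function with respect to $\log s$ is
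\[
\frac{Bs}{A+Bs}-\frac{Ds}{C+Ds}\in(-1,1).
\]
Compactness of $\U$ gives the first two inequalities. The derivative
$f_y'(u)=(\gamma-\alpha)g_0(y)g_1(y)/p_u(y)^2$ never vanishes, so the third holds
with $\lambda=\min\{1/2,\min_{y,\,u\in\U}|f_y'(u)|\}$.

Choose $a_0,a_1$ with $g_1(a_0)<g_0(a_0)$ and $g_1(a_1)>g_0(a_1)$. The ratio
$g_1(y)/p_u(y)$ is below one for $y=a_0$ and above one for $y=a_1$, so $f_{a_0}$
and $f_{a_1}$ agree nowhere on $\U$. These two contractions thus have different
fixed points, and their iterated images shrink to those points.
\end{proof}

\subsection{Counting separated words}

Fix $\lambda$ as in the last proof and any $a_0,a_1,k,\psi$ as in the lemma. Let
$\Delta=\TV(g_0,g_1)>0$ and $\beta=\min_{i,y}g_i(y)\in(0,1/2]$. Define $\tau>0$ by
\begin{equation}\label{eq:tau}
2^{-\tau}=2\beta^k\lambda^{2k}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
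Put $\ell=\lceil\log_2(2K)\rceil$, so that $2K\le2^\ell<4K$, and let
$j\ge k\ell$. Consider the $2^\ell$ words made of $\ell$ blocks, each equal to
$a_0^k$ or $a_1^k$. For such a word $w$, let $\mathcal P_w$ be the set of laws
$p_u$ with $u\in f_{w_{k\ell}}\circ\cdots\circ f_{w_1}(\U)$. If $Y_{1:j}$ ends in
$w$, then $p_{u_j}\in\mathcal P_w$.

Run the filter along two different words, from any two starting points in $\U$.
Just after the last block in which the words differ, the beliefs are at least
$\psi$ apart. The remaining symbols are common to both words, so the final
beliefs are at least $\psi\lambda^{k\ell}$ apart. Since
$\TV(p_u,p_v)=\Delta|u-v|$, the sets $\mathcal P_w$ are at mutual total variation
distance at least $2r$, where $r=\Delta\psi\lambda^{k\ell}/2$.

Each of the $K$ laws $q_{j,z}$ is thus at distance less than $r$ from at most one
of these sets. For at least $2^\ell-K\ge2^{\ell-1}$ words $w$, every $q_{j,z}$ is
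at distance at least $r$ from $\mathcal P_w$. Conditioning on the hidden path
shows that $Y_{1:j}$ ends in any given $w$ with probability at least
$\beta^{k\ell}$, and these events are disjoint. By Pinsker's inequality,
\[
e_j\ge2^{\ell-1}\beta^{k\ell}\cdot2r^2
=\frac{(\Delta\psi)^2}4\,2^{-\tau\ell}
\ge\frac{(\Delta\psi)^2}4\,(4K)^{-\tau}.\qedhere
\]
\end{proof}

\subsection{Proof of the generation theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
In case (i), either $\U$ is a single point or $p_u$ does not depend on $u$. The
next-symbol law is then the same after every history, and a single state can
output it. Now assume case (ii).

\smallskip\noindent\emph{Lower bounds.}
For a $K$-state generator put $t_0=k\lceil\log_2(2K)\rceil$. Under
\eqref{eq:crit-kl}, the identity \eqref{eq:chain} at $t=t_0$ and
Proposition~\ref{prop:step} give $\varepsilon\ge Tc_0K^{-\tau}$. Hence
$K_{\mathrm{gen}}\ge K_{\mathrm{KL}}\ge(c_0x)^{1/\tau}$.

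Under \eqref{eq:crit-init} we have $\KL(\mathsf P_0\Vert\mathsf Q_0)\le\varepsilon$,
so \eqref{eq:chain} at $t=0$ gives $\varepsilon\ge(T-t_0)c_0K^{-\tau}$. That is,
\[
T\le k\lceil\log_2(2K)\rceil+\varepsilon K^\tau/c_0.
\]
For fixed $\varepsilon$ the right side is $O(K^\tau)$, so
$\log K_{\mathrm{init}}\ge\tau^{-1}\log T-O(1)$.

\smallskip\noindent\emph{Upper bounds.}
For $\xi>0$, choose a set of $O(1+1/\xi)$ points of $\U$ that contains $u_0$ and
comes within $\rho$-distance $(1-\kappa)\xi$ of every point of $\U$. These points
are the states. Start at $u_0$, output $p_z$ in state $z$, and on reading $y$ move
to a state nearest to $f_y(z)$. The generator is time-homogeneous. Because
$\kappa\xi+(1-\kappa)\xi=\xi$, induction gives $\rho(u_t,Z_t)\le\xi$ after every
history. By Lemma~\ref{lem:filter}, the true and generated next-symbol laws $p,q$
always satisfy $|\log(p(y)/q(y))|\le\xi$.

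Multiplying along a word shows that $\xi=1/x$ achieves \eqref{eq:crit-gen}. This
bounds $K_{\mathrm{gen}}$, and with it $K_{\mathrm{init}}$. Moreover
$|p(y)-q(y)|\le\xi\max\{p(y),q(y)\}$, so
\[
\KL(p\Vert q)\le\KL(p\Vert q)+\KL(q\Vert p)
=\sum_y(p(y)-q(y))\log\frac{p(y)}{q(y)}\le2\xi^2.
\]
By \eqref{eq:chain}, the choice $\xi=(2x)^{-1/2}$ achieves \eqref{eq:crit-kl}.
\end{proof}

\subsection{Comparison of exponents}\label{app:exponent}

With the same $\beta$, $\lambda$ and $k$, the exponent in \cite[(A.20)]{fm} is
$d_*/2=-\log(1-z/2)/\Lambda$, where $z=2\beta^k\le1$ and
$\Lambda=2k\log(1/\lambda)>1$. Convexity gives $-\log(1-z/2)\le z\log2$, while
\[
\tau\log2=\Lambda+\log(1/z)\le\Lambda\bigl(1+\log(1/z)\bigr)\le\Lambda/z.
\]
Thus $d_*/2\le(z\log2)/\Lambda\le1/\tau$. Theorem~\ref{thm:gen} therefore implies
the lower bounds of order $x^{d_*/2}$ for $x\ge1$, and for $x<1$ they follow from
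$K\ge1$.

\end{document}
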